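# Super-Resolution from Overlapping Patches in Functional Time Series Prediction: Sharp Bounds for the Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous records are often forecast by cutting them into patches of length $T$ and regressing on $K$ functional principal component scores of each patch. Yu et al. (2026) let the patches overlap in order to enlarge the training sample. We determine how much overlap can improve such forecasts when training data are unlimited. The results concern a stationary Ornstein–Uhlenbeck process observed without noise, in the limit $K\to\infty$. With one lag, or with disjoint patches, truncation costs as much as delaying the data by $2T/(\pi^2K)$. With overlap ratio $\gamma$ and $\ell\ge2$ lags, the smallest delay attainable by any function of the scores has exact order
$$\frac TK\Big\{1-\gamma+\sqrt{(1-\gamma)/\ell}\Big\}.$$
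For each fixed $\ell$ we also find the sharp constant as $\gamma\to1$. A second lag can therefore reduce the truncation loss by an arbitrarily large factor, although the process is Markov. The improvement is necessarily unstable. At fixed overlap it disappears if the regression coefficients grow subexponentially in $K$, and we determine the exponential growth needed for a given gain.

## 1 Introduction

Geomagnetic indices are recorded continuously, and their forecasts depend heavily on the most recent observations. Yu et al. (2026) forecast five such indices by overlapping functional time series analysis (OLFTSA). The method cuts each record into overlapping patches, reduces the patches by functional principal component analysis (FPCA), and fits a ridge-regularized vector autoregression to the scores. Their theory compares the fitted forecast with an oracle that uses the same scores. Overlap enters its rates through the number of patches, and truncation is absorbed into the oracle's error.

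Their experiments suggest that truncation matters. At the 6-hour horizon, a regression on the raw coordinates has lower root mean square error for four of the five indices. They attribute this to the poorer accuracy of the truncated expansion near the end of a patch.

Overlap offers a possible remedy, because each stretch of the record is summarized several times in shifted bases. However, the older patches do not contain the newest stretch, and cross-validation in that study selected a single lag. We ask how much of the truncation loss the older scores can recover, and at what cost in stability.

### 1.1 Truncation Error in Functional Time Series: Brief Literature

Forecasting through principal component scores was developed by Bosq (2000) and Hyndman and Ullah (2007), among others. The closest earlier result is Theorem 3.2 of Aue et al. (2015). For a functional autoregression with Hilbert–Schmidt operators, it bounds the truncation loss of a multi-lag score forecast by a multiple of the omitted variance. Klepsch et al. (2017) give related upper bounds for functional ARMA models, and Mas and Roche (2026) study minimax prediction in functional autoregression. Kargin and Onatski (2008) replace principal components by predictive factors, while Zhao (2026) replaces truncation by continuous regularization.

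These results do not address the information shared by overlapping patches. The bound of Aue et al. also does not apply to our model, in which the optimal forecast evaluates the last curve at its endpoint and is unbounded on $L^2$. Related endpoint effects in filtering are analyzed by Chigansky and Kleptsyna (2018).

Our proofs borrow ideas from approximation theory. A band-limited function can oscillate locally faster than its highest frequency, at an exponential cost in amplitude (Berry, 1994; Ferreira and Kempf, 2006). The Chebyshev substitution used below underlies Videnskii's inequality (Borwein and Erdélyi, 1995) and the analysis of Fourier extensions (Huybrechs, 2010). Prescribing and moving the zeros of a Fourier transform are classical devices in nonharmonic Fourier analysis (Young, 2001).

### 1.2 Our Contribution: The Value of Overlap

We prove matching upper and lower bounds for the noiseless Ornstein–Uhlenbeck process, with population eigenfunctions and $K\to\infty$. Theorem 1 gives the order of the truncation loss for every overlap ratio and every number of lags. It also gives the exact constant for a fixed number of lags under heavy overlap. Its lower bounds cover all nonlinear forecasts from the scores. Theorem 2 gives the trade-off between the loss and the size of the coefficients of a linear forecast.

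Section 2 defines the model and Section 3 states the results. Section 4 relates them to geomagnetic forecasting, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2 Overlapping Patch Model

**Assumption 1 (Record).** The process $X$ is the stationary solution of $dX(t)=-\theta X(t)\,dt+dW(t)$, where $\theta>0$ and $W$ is a standard Brownian motion.

**Assumption 2 (Patches).** The patch length $T$ and overlap ratio $\gamma\in[0,1)$ are fixed, and the shift is $H=(1-\gamma)T$. The forecast origin is $0$. Patch $j=0,1,\dots$ is the curve $X$ on $[-jH-T,-jH]$, observed without noise.

Let $\xi_{j,0},\xi_{j,1},\dots$ be the population FPCA scores of patch $j$, ordered by decreasing eigenvalue and standardized to unit variance. For $1\le\ell\le\infty$, define
$$\tau_{K,\ell}=\operatorname{Var}\{X(0)\mid \xi_{j,k}:\ j<\ell,\ k<K\}.$$
The process is Gaussian and Markov. Hence the smallest mean square error of any forecast of $X(h)$, $h\ge0$, from these scores is
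$$\frac{1-e^{-2\theta h}}{2\theta}+e^{-2\theta h}\,\tau_{K,\ell}. \tag{1}$$
The first term is the error of the best forecast from the entire past, and its derivative in $h$ is $e^{-2\theta h}$. To first order, truncation thus lengthens the lead time by $\tau_{K,\ell}$. We call $\tau_{K,\ell}$ the *truncation delay*.

## 3 Sharp Bounds on the Truncation Delay

### 3.1 Unrestricted Forecasts

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\ell=1$, or if $\gamma=0$ and $1\le\ell\le\infty$, then $K\tau_{K,\ell}\to2T/\pi^2$ as $K\to\infty$.*

*(ii) There are absolute constants $c,C>0$ such that, for all $\gamma\in[0,1)$ and $2\le\ell\le\infty$,*
$$c\big(H+\sqrt{HT/\ell}\big)\le\liminf_{K\to\infty}K\tau_{K,\ell}\le\limsup_{K\to\infty}K\tau_{K,\ell}\le C\big(H+\sqrt{HT/\ell}\big).$$

*(iii) Fix $2\le\ell<\infty$. As $\gamma\to1$, both limits in (ii) equal $\{c_\ell+o(1)\}\sqrt{HT}$, where*
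$$c_\ell=\frac{2}{\pi^{3/2}}\int_0^\infty\frac{dy}{2\lfloor(\ell-1+y^2)/2\rfloor+1}.$$

Part (i) is an elementary baseline. Numerically $c_2\approx0.634$, and $c_\ell\sim(\pi\ell)^{-1/2}$ as $\ell\to\infty$.

**Remark 1.** Doubling the number of components of the newest patch halves the delay. Taking the additional $K$ scores from the previous patch instead multiplies it by about $3.13\sqrt{1-\gamma}$ when $\gamma$ is near one. No number of lags reduces the delay below order $H/K$, and of order $1/(1-\gamma)$ lags are necessary and sufficient to reach that level.

### 3.2 Stable Forecasts

To measure stability, define the delay under a coefficient budget $M$:
$$\tau_{K,\ell}(M)=\inf\Big\{\mathrm E\Big(X(0)-\sum_{j<\ell,\,k<K}c_{jk}\xi_{j,k}\Big)^2:\ \sum c_{jk}^2\le M^2\Big\},$$
where only finitely many coefficients are nonzero.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $1\le\ell\le\infty$.*

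*(i) If $M_K\to\infty$ and $\log M_K=o(K)$, then $K\tau_{K,\ell}(M_K)\to2T/\pi^2$.*

*(ii) If $1<\rho\le\min\{\ell,1/(1-\gamma)\}$ and $M_K=\exp\{(1-\gamma)K\rho\log\rho\}$, then*
$$\frac{T}{\pi^2\rho}\le\liminf_{K\to\infty}K\tau_{K,\ell}(M_K)\le\limsup_{K\to\infty}K\tau_{K,\ell}(M_K)\le\frac{54\,T}{\pi^2\rho}.$$

**Remark 2.** A ridge fit of a scalar response on $D$ patches, with penalty $\varpi$ added to the residual sum of squares, has coefficient norm $O_p(\sqrt{D/\varpi})$. This follows by comparing it with the zero fit. Part (i) is therefore the relevant regime whenever $\log(D/\varpi)=o(K)$.

### 3.3 Overlap as a Super-Resolution Mechanism

In terms of the innovations of $X$, the part of $X(0)$ missed by the newest scores is a wave packet located at the forecast origin. Consider its component at $\nu$ times the cutoff frequency, together with copies of that component at ages $2H,4H,\dots$.

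The overlapping scores determine the differences among the first several copies, but they carry asymptotically no information about their sum. If $N$ copies are linked in this way, only a fraction of order $1/N$ of the component is lost. The proofs show that $N$ is of order $\ell+T/(H\nu^2)$ until $\nu$ reaches order $T/H$. Integrating $1/(N\nu^2)$ over $\nu$ gives Theorem 1.

## 4 Implications for Geomagnetic Index Forecasting

Assumption 1 is the linear relaxation model for Dst of Burton et al. (1975), with the driver idealized as white noise. For their 6-hour Dst forecasts, Yu et al. (2026) use $T=48$ hours and $K=16$. At these values the leading term $2T/(\pi^2K)$ is about 36 minutes. This indicates the scale only, since the actual index is hourly and is forecast with exogenous inputs.

Under our assumptions, the lower bounds apply to a univariate OLFTSA oracle with any lag order and any rotation of the scores. Those of Theorem 1 also apply if the autoregression is replaced by a neural network. The upper bounds are attained by regressing future values directly on the scores, as in (1). We do not claim them for forecasts that are projected back onto $K$ eigenfunctions.

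Theorem 2(i) is consistent with the selection of one lag under ridge regularization. The constant in Theorem 1(iii) is a heavy-overlap limit and should not be used numerically at the ratios $7/8$ and $2/3$ of that study.

## 5 Conclusion

For the Ornstein–Uhlenbeck process, overlap changes the information in the scores as well as their number. As $K\to\infty$, the truncation delay has order $T/K$ with one lag, $\sqrt{HT}/K$ with two, and $H/K$ with all lags. Any first-order gain requires exponentially large coefficients.

The proofs use the exact sinusoidal form of the eigenfunctions, and the corresponding laws for smoother processes remain open. The exact constant at a fixed overlap ratio $\gamma>0$ with $\ell\ge2$ lags is also open.

## Supplementary Materials

### S1 Notation and Proof of Theorem 1(i)

For $a=T/\pi$, the process $a^{-1/2}X(at)$ satisfies Assumption 1 with rate $a\theta$. This rescaling divides $T$, $H$ and $\tau$ by $a$, and $M$ by $\sqrt a$. We therefore take $T=\pi$.

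Constants in $\lesssim$ and $\asymp$ are absolute. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ and may depend on all fixed quantities. We write $O(K^{-\infty})$ for $O(K^{-A})$ for every $A$. Norms are $L^2$ norms, and $\hat g(z)=\int g(u)e^{izu}du$.

The Itô isometry identifies linear functionals of the past with $L^2(0,\infty)$, where $u$ is the age of an innovation. Under it, $X(0)$ becomes $x(u)=e^{-\theta u}1_{u>0}$ and $X(-t)$ becomes $x(\cdot-t)$. Patch 0 spans the space $\mathcal K$ of functions that are proportional to $e^{-\theta u}$ on $(\pi,\infty)$. In particular, $L^2(0,\pi)\subset\mathcal K$.

The covariance $e^{-\theta|u-u'|}/(2\theta)$ is the Green function of $-\phi''+\theta^2\phi$ with $\phi'(0)=\theta\phi(0)$ and $\phi'(\pi)=-\theta\phi(\pi)$. Its eigenfunctions are $\omega_k\cos\omega_ku+\theta\sin\omega_ku$, with eigenvalues $(\omega_k^2+\theta^2)^{-1}$, where for $k\ge0$
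$$\omega_k=k+\tfrac2\pi\arctan(\theta/\omega_k)\in(k,k+1),\qquad 0<\omega_k^2-k^2\le4\theta/\pi. \tag{S1}$$
Convolution with $x$ shows that $\xi_{0,k}$ corresponds to $\psi_k/\|\psi_k\|$, where
$$\psi_k(u)=\sin\omega_ku\quad(0\le u\le\pi),\qquad \psi_k(u)=\sin(\omega_k\pi)\,e^{-\theta(u-\pi)}\quad(u>\pi).$$
The $\psi_k$ form an orthogonal basis of $\mathcal K$, and $\|\psi_k\|^2\to\pi/2$. Direct integration, using $e^{i\pi\omega_k}=(-1)^k(\omega_k+i\theta)/(\omega_k-i\theta)$, gives
$$\hat\psi_k(z)=\frac{\omega_k\{1+(-1)^k\Theta(z)\}}{\omega_k^2-z^2},\qquad\Theta(z)=e^{i\pi z}\,\frac{\theta+iz}{\theta-iz}. \tag{S2}$$
As a Fourier multiplier, $\Theta$ is an isometry. Setting $z=i\theta$ gives $\langle x,\psi_k\rangle=\omega_k/(\omega_k^2+\theta^2)$.

Let $S_\ell$ be the closed span of $\psi_k(\cdot-jH)$ for $j<\ell$ and $k<K$. Let $r$ be the residual of $x$ after projection on $S_1$. Then $\tau_{K,\ell}=\operatorname{dist}^2(r,S_\ell)$, and
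$$\tau_{K,1}=\|r\|^2=\sum_{k\ge K}\frac{\langle x,\psi_k\rangle^2}{\|\psi_k\|^2}\sim\frac2{\pi K}.$$

Now let $\gamma=0$, and let $r'$ be the corresponding residual of $x(\cdot-\pi)$. Since $\langle x(\cdot-\pi),\psi_k\rangle=(-1)^k\langle x,\psi_k\rangle$, we have $\|r'\|=\|r\|$ and $\langle r,r'\rangle=o(1/K)$. The function $r-\langle r,r'\rangle r'/\|r'\|^2$ belongs to $\mathcal K$ and is orthogonal to $S_1$ and to $x(\cdot-\pi)$. It therefore vanishes beyond $\pi$ and is orthogonal to $S_\infty$. Hence
$$\tau_{K,\infty}\ge\|r\|^2-\langle r,r'\rangle^2/\|r'\|^2\sim\|r\|^2.\qquad\square$$

### S2 Reduction to Wave Packets

For a fixed real $\eta\in C_c^\infty(1,\infty)$, define the *packet*
$$p(u)=\frac2\pi\int\eta(\nu)\sin(K\nu u)\,d\nu,\qquad u\in\mathbb R.$$
Its *band* is the support of $\eta$. It is a fixed odd Schwartz function of $Ku$, and sine inversion gives
$$\int_0^\infty p(u)\sin\omega u\,du=\frac{\eta(\omega/K)}K\quad(\omega>0),\qquad\int_0^\infty p^2=\frac2{\pi K}\int\eta^2.$$
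Let $p_j$ be the restriction of $p(\cdot-2jH)$ to $(0,\infty)$. Let $p_j^-$ and $p_j^+$ be its parts to the left and right of $2jH$, so that $p_0=p_0^+$. The sum
$$P_n=p_0+p_1+\dots+p_n$$
consists of $2n+1$ such half-packets.

We write $g\approx g'$ if $\|g-g'\|=o(K^{-1/2})$. We write $g\equiv g'$ if $g-g'\approx s$ for some $s\in S_\ell$. We call $g$ *invisible* if $g\approx w$ for some $w\perp S_\ell$.

**Lemma 1.** *Let $I_1,\dots,I_m$ be disjoint open intervals in $(1,\infty)$, let $n_1,\dots,n_m\ge0$ be integers, and put*
$$\Lambda=\frac2\pi\sum_i\frac1{2n_i+1}\int_{I_i}\frac{d\nu}{\nu^2}.$$

*(a) If $P_{n_i}$ is invisible for every $i$ and every packet with band in $I_i$, then $\liminf K\tau_{K,\ell}\ge\Lambda$.*

*(b) Suppose that the intervals cover $(1,\infty)$ up to finitely many points. If $P_{n_i}\equiv(2n_i+1)p_0$ for every $i$ and every packet with band in $I_i$, then $\limsup K\tau_{K,\ell}\le\Lambda$.*

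*Proof.* Multiply $p$ by a smooth even cutoff that equals one near $0$ and is supported in $(-\pi,\pi)$. This changes $p$ by $O(K^{-\infty})$ in every Schwartz seminorm. Expanding $r$ in the $\psi_k$ then gives a Riemann sum, with $K\langle r,p_0\rangle\to\frac2\pi\int\eta(\nu)\nu^{-1}d\nu$. Consequently
$$K\|r-p_0\|^2\to\frac2\pi\int_1^\infty\{\eta(\nu)-\nu^{-1}\}^2d\nu. \tag{S3}$$
The right side can be made arbitrarily small. Hence $K\int_\epsilon^\infty r^2\to0$ for every $\epsilon>0$, and so $K\langle r,p_j\rangle\to0$ for $j\ge1$.

Choose $\eta_i\in C_c^\infty(I_i)$, with packets $p^{(i)}$, and let $w=\sum_iP^{(i)}_{n_i}/(2n_i+1)$. Distinct half-packets in this sum have inner product $o(1/K)$, because they either have disjoint bands or concentrate on disjoint sets. Thus $K\|w\|^2$ and $K\langle r,w\rangle$ converge, and both limits tend to $\Lambda$ as $\eta_i\to1/\nu$ in $L^2(I_i)$.

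For (a), take $w'\perp S_\ell$ with $w'\approx w$ and use $\tau_{K,\ell}\ge\langle r,w'\rangle^2/\|w'\|^2$. For (b), the congruence $\sum_ip_0^{(i)}\equiv w$ gives
$$\sqrt{\tau_{K,\ell}}\le\Big\|r-\sum_ip_0^{(i)}\Big\|+\|w\|+o(K^{-1/2}),$$
and (S3) completes the proof. $\square$

### S3 Local Resolution on an Interval

For an interval $J=[a,b]$ with midpoint $\bar u$ and half-length $\alpha<\pi$, define Videnskii's factor
$$v_J(u)=\left\{\frac{1+\cos(u-\bar u)}{\cos(u-\bar u)-\cos\alpha}\right\}^{1/2}.$$
It is infinite at the endpoints and decreases toward the midpoint.

**Lemma 2.** *Let $u_0\in(a,b)$ and $f=p(\cdot-u_0)$.*

*(a) If the band lies strictly above $v_J(u_0)$, there is a real $w\approx f$, supported in $J$, with $\hat w(\pm\omega_k)=0$ for all $k<K$.*

*(b) If the band lies strictly below $v_J(u_0)$, there is a real $F\in L^2$, supported in $[a,a+2\pi]$, with $F\approx f$ on $J$ and $\hat F(\pm\omega_k)=0$ for all $k\ge K$.*

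*Proof. Step 1: integer frequencies.* By translation take $\bar u=0$. Define $\vartheta(u)\in[0,\pi]$ by $\sin(u/2)=\sin(\alpha/2)\cos\vartheta(u)$, so that $2|\vartheta'|=v_J$. Put
$$b_j=\cos j\vartheta\quad(j\text{ even}),\qquad b_j=\cos(u/2)\cos j\vartheta\quad(j\text{ odd}).$$
Then $b_0,\dots,b_{2K-2}$ is a basis of the space $\mathcal T$ of trigonometric polynomials of degree less than $K$. A smooth function on $J$ is expanded in the $b_j$ by taking the Chebyshev series of its even part and of its odd part divided by $\cos(u/2)$.

Nikolskii's inequality states that $\|Q\|_\infty\le(n+1)|I|^{-1/2}\|Q\|$ for an algebraic polynomial of degree $n$ on an interval $I$. Applied to these two parts, it shows that the coefficients of any $G\in\mathcal T$ are $O(K)\|G\|_{L^2(J)}$.

At a cost $O(K^{-\infty})$, cut $f$ off smoothly to a neighborhood of $u_0$ on which $v_J$ stays away from the band. Both $\langle f,b_j\rangle$ and the $j$th coefficient of $f$ are then bounded superpositions of oscillatory integrals. These have fixed smooth amplitudes and phases $K\nu u\pm j\vartheta(u)$, with $\nu$ in the band.

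In case (a), for $j\le2K-2$, the phase derivative is bounded below in modulus by a positive multiple of $K$. Repeated integration by parts gives $\langle f,b_j\rangle=O(K^{-\infty})$ uniformly in these $j$. The projection of $f$ on $\mathcal T$ in $L^2(J)$ is therefore $O(K^{-\infty})$. Subtracting it yields $w_0$, supported in $J$, with $\hat w_0(\pm k)=0$ for $k<K$.

In case (b), for $j\ge2K-1$, the phase derivative is bounded below by a positive multiple of $j$. The $j$th coefficient is thus $O(j^{-\infty})$, so some $G\in\mathcal T$ equals $f+O(K^{-\infty})$ on $J$. The function $F_0=G1_{[a,a+2\pi]}$ satisfies $\hat F_0(\pm k)=0$ for $k\ge K$.

*Step 2: moving the zeros.* For a set $\mathcal J$ of positive integers, let
$$R_{\mathcal J}(z)=\prod_{k\in\mathcal J}\frac{\omega_k^2-z^2}{k^2-z^2}.$$
By (S1) and the Cauchy–Schwarz inequality, for $\operatorname{Im}z\ge1$,
$$|R_{\mathcal J}(z)-1|\le\exp\Big(\frac{4\theta}\pi\sum_{k\in\mathcal J}\frac1{|k-z||k+z|}\Big)-1\le C_\theta(\min\mathcal J+|z|)^{-1/2}. \tag{S4}$$

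Suppose that a real $g\in L^2$ is supported in a compact interval and that $\hat g(\pm k)=0$ for $k\in\mathcal J$. Then $R_{\mathcal J}\hat g$ is the transform of a real function supported in the same interval, and it vanishes at $\pm\omega_k$ for $k\in\mathcal J$. For finite $\mathcal J$ this follows from the Paley–Wiener theorem. For infinite $\mathcal J$, the partial products converge uniformly on $\operatorname{Im}z=1$ by (S4). The corresponding functions therefore converge in $L^2$, which preserves the support and the zeros.

In case (b), apply this to $F_0$ with $\mathcal J=\{k\ge K\}$, and call the result $F$. The multiplier $R_{\mathcal J}-1$ is analytic and $O(K^{-1/2})$ on $\operatorname{Im}z\ge1$. It is therefore causal: its output on $(-\infty,b]$ depends only on its input there. It follows that
$$\|e^{-u}(F-F_0)\|_{L^2(J)}=O(K^{-1/2})\,\|e^{-u}F_0\|_{L^2(J)}=O(1/K),$$
however large $F_0$ is to the right of $b$.

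In case (a), first shrink $J$ slightly, keeping the band above $v_J(u_0)$. Apply the construction to $w_0$ with $\mathcal J=\{1,\dots,K-1\}$, and call the result $w_1$. We have $\|w_0\|_{L^1}=O(1/K)$ and $\|w_0\|^2=O(1/K)$. Plancherel's identity on $\operatorname{Im}z=1$, split at $|z|=\sqrt K$, and (S4) give $\|w_1-w_0\|^2=O(K^{-3/2})$.

It remains to create zeros at $\pm\omega_0$. Fix a smooth even $\varrho$ with sufficiently small support and $\hat\varrho(\omega_0)=1$. Then $w=w_1-\varrho*w_1$ has all the required zeros, and $w\approx f$ because $\|\varrho*f\|=O(1/K)$. $\square$

For $\ell\ge2$ with $\ell H\le\pi/8$, put
$$v^-(d)=v_{[-\pi,H]}(H-d),\qquad v^+(d)=v_{[(\ell-1)H,\pi]}\{(\ell-1)H+d\}.$$
Each has square $\{1+\cos(\alpha-d)\}/\{2\sin(d/2)\sin(\alpha-d/2)\}$ for some $\alpha$ with $|\alpha-\pi/2|\le\ell H/2$. Hence
$$v^\pm(d)\asymp d^{-1/2}\quad(0<d\le1),\qquad\sqrt d\,v^\pm(d)\to1\quad\text{as }d\to0\text{ and }\ell H\to0. \tag{S5}$$
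For any finite $\ell$, we write $d_j=(2j-\ell+1)H$ for the signed distance from $(\ell-1)H$ to the center of $p_j$.

### S4 What the Overlapping Scores Determine

**Lemma 3.** *Let $2\le\ell<\infty$, and let the band lie in $(1,\bar\nu)$ with $\bar\nu\le1/(5H)$.*

*(a) If $d_n<0$, then $P_n\equiv(2n+1)p_0$. The element of $S_\ell$ that realizes this congruence can be chosen with coefficient norm at most $K^{O(1)}(25\bar\nu)^{4\bar\nu KH}$.*

*(b) If $\ell H\le\pi/8$, the congruence also holds when $0\le d_n\le1$ and the band lies strictly below $v^-(d_n)$.*

*Proof of (a).* Let $t_\mu(u)=\sin\{\mu(H-|u-H|)\}1_{[0,2H]}(u)$. Its transform is
$$\hat t_\mu(z)=\frac{\mu\{1-2\cos(\mu H)e^{iHz}+e^{2iHz}\}}{\mu^2-z^2}.$$
By (S2), for $k<K$,
$$\{1+(-1)^k\Theta\}\,t_{\omega_k}=\psi_k-2\cos(\omega_kH)\psi_k(\cdot-H)+\psi_k(\cdot-2H)\in S_3. \tag{S6}$$

We now extrapolate in frequency within each parity class. Let $m=\lceil2\bar\nu KH\rceil$ and $q=\lfloor(K-2)/(2m)\rfloor$. For large $K$, $q\ge1$ and $qm\ge(K-2)/4$. Fix $e\in\{0,1\}$ and set $k_i=2qi+e<K$ for $1\le i\le m$.

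For $y\ge0$, the $m$th derivative of $y\mapsto\sin(u\sqrt y)/\sqrt y$ is
$$\frac{(-1)^m}{4^m\,m!}\int_0^u(u^2-s^2)^m\cos(s\sqrt y)\,ds,$$
which has modulus at most $m!\,u^{2m+1}/(2m+1)!$. Lagrange interpolation at the nodes $\omega_{k_i}^2$ therefore gives, for $0<\mu\le\bar\nu K$,
$$\Big\|t_\mu-\sum_ia_it_{\omega_{k_i}}\Big\|_\infty\le\frac{(\bar\nu KH)^{2m+1}}{(2m+1)!}\le(3/4)^{2m},\qquad a_i=\frac\mu{\omega_{k_i}}\prod_{j\ne i}\frac{\mu^2-\omega_{k_j}^2}{\omega_{k_i}^2-\omega_{k_j}^2}.$$
We have $|\omega_{k_i}^2-\omega_{k_j}^2|\ge q^2(i-j)^2$ and $(i-1)!(m-i)!\ge(m-1)!/2^{m-1}$. Stirling's bound then gives $|a_i|\le\bar\nu K(25\bar\nu)^{2m}$ for large $K$.

Write $2t_\mu=(1+\Theta)t_\mu+(1-\Theta)t_\mu$. Use the approximation with $e=0$ in the first term and with $e=1$ in the second. By (S6), $t_\mu$ is exponentially close to $S_3$, uniformly in $\mu\le\bar\nu K$. Hence $t_\mu(\cdot-iH)$ is exponentially close to $S_\ell$ for $0\le i\le\ell-3$.

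Superposition over the band gives
$$\frac2\pi\int\eta(\nu)\,t_{K\nu}\,d\nu\approx p_0^+-p_1^-,\qquad-\frac4\pi\int\eta(\nu)\cos(K\nu H)\,t_{K\nu}(\cdot-H)\,d\nu\approx p_1^+-p_1^-.$$
After shifting, we obtain for $j\ge1$
$$p_{j-1}^+\equiv p_j^-\quad\text{if }d_j\le0,\qquad p_j^-\equiv p_j^+\quad\text{if }d_j<0. \tag{S7}$$
If $d_n<0$, all half-packets in $P_n$ are thus congruent to $p_0$. The superpositions used have bounded total weight, so the coefficient bound follows from that on the $a_i$.

*Proof of (b).* Let $0\le d\le d_n$ and $f=p(\cdot-H+d)$. Lemma 2(b) gives $F$, supported in $[-\pi,\pi]$, with $F\approx f$ on $[-\pi,H]$ and $\hat F(\pm\omega_k)=0$ for $k\ge K$. When $d=0$, we apply the lemma to $[-\pi,H+\epsilon]$ with $\epsilon$ small. Define
$$g_0(u)=\{F(u)-F(-u)\}1_{[0,\pi]}(u),\qquad g_1(u)=\{F(u)-F(2H-u)\}1_{[H,H+\pi]}(u).$$

We have $g_0\in\mathcal K$ and $\langle g_0,\psi_k\rangle=\int F(u)\sin\omega_ku\,du=0$ for $k\ge K$. Hence $g_0\in S_1$. Similarly, $g_1$ lies in the shift of $\mathcal K$ by $H$, and for $k\ge K$,
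$$\langle g_1,\psi_k(\cdot-H)\rangle=-\int_{-\pi}^{H-\pi}F(u)\sin\omega_k(u-H)\,du.$$
On this interval $F\approx0$. Exponentials with uniformly separated real frequencies satisfy Bessel's inequality, up to a constant, on any bounded interval (Young, 2001). These inner products therefore have square sum $o(1/K)$, and $g_1$ is within $o(K^{-1/2})$ of $S_2$.

The uncontrolled part of $F$, on $[H,\pi]$, cancels exactly in $g_0-g_1$. What remains is
$$g_0-g_1\approx f(H-|u-H|)-f(-u),\qquad u>0.$$
Shift this function by $(\ell-2)H$ and take $d=d_j$. Since $p$ is odd, we obtain
$$p_j^-\equiv p_j^+\ \text{ if }d_j=0,\qquad2p_{j-1}^+\equiv p_j\ \text{ if }d_j=H,\qquad p_{j-1}\equiv p_j\ \text{ if }2H\le d_j\le d_n.$$
Together with (S7), these give $p_j\equiv2p_0$ for $1\le j\le n$. $\square$

### S5 What the Overlapping Scores Cannot Detect

**Lemma 4.** *(a) If the band lies above $1+4\pi/H$, then $P_0$ is invisible for every $\ell\le\infty$.*

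*(b) Let $\ell\ge2$, $\ell H\le\pi/8$ and $0<d_{n+1}\le1$. If the band lies strictly above $\max\{5,v^+(d_{n+1})\}$, then $P_n$ is invisible.*

*Proof.* Periodize the packet:
$$P(u)=\sum_{j\in\mathbb Z}p(u-2jH)=\sum_{\mu\in(\pi/H)\mathbb N}a_\mu\sin\mu u,\qquad a_\mu=\frac{2\eta(\mu/K)}{HK}.$$
Note that $\sum|a_\mu|=O(1)$.

Let $\chi$ be a fixed smooth function that falls from 1 to 0 on a compact interval. Let $Z_\mu$ be symmetric random variables with variances uniformly $O(1/K)$. Assume that $\operatorname{supp}\chi'+\operatorname{supp}Z_\mu$ lies in an interval $(a,b)\subset(0,\pi)$ containing none of the points $jH$, $j<\ell$. Define
$$w(u)=\sum_\mu a_\mu\sin(\mu u)\,\mathrm E\chi(u-Z_\mu),\qquad u>0.$$
Taylor's formula gives $\|w-P\chi\|=O(1/K)$, so $w\approx P\chi$.

If $jH\ge b$, then $w$ and $\psi_k(\cdot-jH)$ have disjoint supports. If $jH\le a$, put $s=u-jH$. Then $\sin\mu u=\pm\sin\mu s$, and $\psi_k(s)=\sin\omega_ks$ for $jH\le u\le b$. The product $\sin\mu s\sin\omega_ks$ has the antiderivative
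$$\frac{\sin(\mu-\omega_k)s}{2(\mu-\omega_k)}-\frac{\sin(\mu+\omega_k)s}{2(\mu+\omega_k)},$$
which vanishes at $s=0$. Integration by parts thus produces no boundary term. The derivative of $\mathrm E\chi(\cdot-Z_\mu)$ has transform $\widehat{\chi'}(z)\,\mathrm Ee^{izZ_\mu}$. For $j<\ell$ and $k<K$, it follows that
$$|\langle w,\psi_k(\cdot-jH)\rangle|\le O(1)\max_{\pm,\ \mu:\,a_\mu\ne0}\big|\mathrm Ee^{i(\mu\pm\omega_k)Z_\mu}\big|. \tag{S8}$$

Now take independent random signs $\varepsilon_{k,\pm}$ and
$$Z_\mu=\sum_{k<K}\sum_\pm\frac{\pi\,\varepsilon_{k,\pm}}{2(\mu\pm\omega_k)}.$$
Each characteristic function in (S8) contains the factor $\cos(\pi/2)$, so $w\perp S_\ell$. The variance of $Z_\mu$ is $O(1/K)$. If the band lies above $\nu$, then $|Z_\mu|\le\pi/(\nu-1)$.

For (a), take $(a,b)=(0,H)$ and $\operatorname{supp}\chi'\subset(3H/8,5H/8)$. Here $|Z_\mu|\le H/4$ and $P\chi\approx P_0$.

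For (b), take $(a,b)=(\pi/8,\pi)$ and $n_*=\lfloor\pi/(4H)\rfloor$. Since $2(n+1)H\le1+\pi/8<\pi/2$, we have $n<n_*$. Let $\chi'$ be supported within $H/2$ of $(2n_*+1)H$. The support condition holds because $H\le\pi/16$ and $|Z_\mu|\le\pi/4$. Hence $P_{n_*}\approx P\chi$ is invisible.

On $J=[(\ell-1)H,\pi]$, every element of $S_\ell$ is a combination of $e^{\pm i\omega_ku}$, $k<K$. For $n<j\le n_*$, the point $2jH$ lies in the left half of $J$, so $v_J(2jH)\le v^+(d_{n+1})$. Lemma 2(a) shows that each such $p_j$ is invisible. Subtracting them from $P_{n_*}$ proves (b). $\square$

### S6 Proof of Theorem 1(ii) and (iii)

*Lower bound in (ii).* Lemmas 1(a) and 4(a) give, for every $\ell\le\infty$,
$$\liminf K\tau_{K,\ell}\ge\frac2{\pi(1+4\pi/H)}\gtrsim H.$$
This suffices when $\ell H>\pi/8$, since then $\sqrt{H/\ell}\lesssim H$.

Otherwise take $n=\ell-1$, so that $d_{n+1}=(\ell+1)H\le1$. By (S5) and Lemma 4(b), $P_n$ is invisible for all bands above $C(\ell H)^{-1/2}$, with $C$ absolute. Lemma 1(a) gives $\liminf K\tau_{K,\ell}\gtrsim\sqrt{\ell H}/\ell=\sqrt{H/\ell}$.

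*Upper bound in (ii).* If $H>\pi/16$, part (i) suffices. Otherwise replace $\ell$ by $\min\{\ell,\lfloor\pi/(8H)\rfloor\}$. This can only increase $\tau_{K,\ell}$, and it changes $H+\sqrt{H/\ell}$ by at most an absolute factor. We may thus assume $\ell\ge2$ and $\ell H\le\pi/8$.

For $1<\nu<1/(5H)$, let $n^-(\nu)$ be the largest $n\ge0$ such that either $d_n\le0$, or $0<d_n\le1$ and $v^-(d_n)>\nu$. This is a step function with finitely many steps. By maximality and (S5), $d_{n^-(\nu)+1}\gtrsim\nu^{-2}$, and so
$$2n^-(\nu)+1\gtrsim\ell+\frac1{H\nu^2}. \tag{S9}$$
For $\nu>1/(5H)$ use $n=0$, for which the congruence is trivial. Lemmas 1(b) and 3 give
$$\limsup K\tau_{K,\ell}\le\frac{10H}\pi+\frac2\pi\int_1^{1/(5H)}\frac{d\nu}{\nu^2\{2n^-(\nu)+1\}}. \tag{S10}$$
By (S9), the integral is at most an absolute multiple of $\int_0^\infty(\ell\nu^2+1/H)^{-1}d\nu=\frac\pi2\sqrt{H/\ell}$.

*Part (iii).* Fix $\ell$, let $H\to0$, and substitute $\nu=1/(y\sqrt H)$. By (S5), for almost every $y>0$,
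$$n^-(\nu)\to n_\ell(y):=\lfloor(\ell-1+y^2)/2\rfloor.$$
By (S9), the integrand in $y$ is dominated by a multiple of $(1+y^2)^{-1}$. The right side of (S10) is therefore asymptotic to
$$\frac2\pi\sqrt H\int_0^\infty\frac{dy}{2n_\ell(y)+1}=c_\ell\sqrt{\pi H}.$$

For the matching lower bound, restrict $y$ to $(\epsilon,1/\epsilon)$. Let $n^+(\nu)$ be the smallest $n\ge0$ with $d_{n+1}>0$ and $v^+(d_{n+1})<\nu$. For small $H$, (S5) shows that $n^+$ is a well-defined step function on this range, with $d_{n^++1}\le1$ and $\nu>5$. It also shows that $n^+(\nu)\to n_\ell(y)$ for almost every $y$. Lemmas 1(a) and 4(b) give
$$\liminf_{H\to0}H^{-1/2}\liminf_{K\to\infty}K\tau_{K,\ell}\ge\frac2\pi\int_\epsilon^{1/\epsilon}\frac{dy}{2n_\ell(y)+1}.$$
Letting $\epsilon\to0$ completes the proof. $\square$

### S7 Proof of Theorem 2

*Lower bounds.* Fix $\nu>1$ and a packet with band above $\nu$. Construct $w$ as in Lemma 4(a), but now let $Z_\mu$ be $\pi/(2\mu)$ times a sum of $m=\lfloor\nu KH/(2\pi)\rfloor$ independent signs. Then $|Z_\mu|\le H/4$ and $w\approx p_0$. By (S8),
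$$|\langle w,\psi_k\rangle|\le O(1)\sin^m\{\pi/(2\nu)\},\qquad k<K.$$
Since $w$ is supported in $[0,H]$, it is orthogonal to all older scores.

Suppose that
$$\limsup_{K\to\infty}\frac{\log M_K}K<\frac{\nu H}{2\pi}\log\frac1{\sin\{\pi/(2\nu)\}}. \tag{S11}$$
Every admissible forecast error has the form $r-g$, where $g$ has coefficient norm at most $M_K+\|x\|$. Under (S11), $\langle g,w\rangle$ is exponentially small, uniformly in $g$. Hence
$$\tau_{K,\ell}(M_K)\ge\{\langle r,w\rangle-o(1/K)\}^2/\|w\|^2.$$
Letting $\eta(s)$ approach $1/s$ in $L^2(\nu,\infty)$ yields $\liminf K\tau_{K,\ell}(M_K)\ge2/(\pi\nu)$.

In (i), condition (S11) holds for every $\nu>1$. In (ii), its left side is $(\rho H/\pi)\log\rho$. It then holds with $\nu=2\rho$, because $\sin\{\pi/(4\rho)\}<1/\rho$. This proves both lower bounds.

*Upper bounds.* The projection of $x$ on $S_1$ has coefficient norm at most $\|x\|$. This proves the upper bound in (i), and in (ii) when $\rho\le25$.

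For $\rho>25$, use $\lfloor\rho\rfloor$ lags, and put $\bar\nu=\rho/25$ and $n=\lfloor\rho/2\rfloor-1$. Then $\bar\nu H\le\pi/25<1/5$, $d_n<0$ and $2n+1\ge\rho/2$. Apply the construction of Lemma 1(b), using Lemma 3(a) on $(1,\bar\nu)$ and the trivial congruence on $(\bar\nu,\infty)$. Its coefficient norm is at most $K^{O(1)}\rho^{4\rho KH/25}$, which is $o(M_K)$ because $4/25<1/\pi$. Therefore
$$\limsup K\tau_{K,\ell}(M_K)\le\frac2\pi\Big(\frac2\rho+\frac{25}\rho\Big)=\frac{54}{\pi\rho}.$$
Multiplying by $T/\pi$ restores the original time scale. $\square$

## References

Aue, A., Norinho, D. D. and Hörmann, S. (2015). On the prediction of stationary functional time series. *Journal of the American Statistical Association* 110, 378–392.

Berry, M. V. (1994). Faster than Fourier. In *Quantum Coherence and Reality*. World Scientific.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

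Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Burton, R. K., McPherron, R. L. and Russell, C. T. (1975). An empirical relationship between interplanetary conditions and Dst. *Journal of Geophysical Research* 80, 4204–4214.

Chigansky, P. and Kleptsyna, M. (2018). Exact asymptotics in eigenproblems for fractional Brownian covariance operators. *Stochastic Processes and their Applications* 128, 2007–2059.

Ferreira, P. J. S. G. and Kempf, A. (2006). Superoscillations: faster than the Nyquist rate. *IEEE Transactions on Signal Processing* 54, 3732–3740.

Huybrechs, D. (2010). On the Fourier extension of nonperiodic functions. *SIAM Journal on Numerical Analysis* 47, 4326–4355.

Hyndman, R. J. and Ullah, M. S. (2007). Robust forecasting of mortality and fertility rates: a functional data approach. *Computational Statistics & Data Analysis* 51, 4942–4956.

Kargin, V. and Onatski, A. (2008). Curve forecasting by functional autoregression. *Journal of Multivariate Analysis* 99, 2508–2526.

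Klepsch, J., Klüppelberg, C. and Wei, T. (2017). Prediction of functional ARMA processes with an application to traffic data. *Econometrics and Statistics* 1, 128–149.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Young, R. M. (2001). *An Introduction to Nonharmonic Fourier Series*, revised edition. Academic Press.

Yu, Y., Zou, S., Pulkkinen, T. and Chen, Y. (2026). Stable multivariate functional time series prediction for major geomagnetic indices. arXiv:2606.14417.

Zhao, Y. (2026). Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205.
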